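# Sharp Dimension Limits for the Wild Bootstrap Ave-Test of Significant Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many covariates the block wild bootstrap ave-test of Hill (2026) can screen. The test adds the absolute slopes from $p$ marginal regressions, and was proposed for exponentially large $p$. We work with strictly stationary data having eight moments, non-degenerate variances, and physical dependence coefficients $O(m^{-\lambda})$, $\lambda>2$. Correlation across covariates is unrestricted. Over this class the Gaussian approximation holds if and only if $p=o(n)$. Let the block size $b$ and the number of blocks $n/b$ diverge. With Gaussian multipliers, or any other non-Rademacher multipliers with four moments, size is asymptotically exact over the class if and only if $p=o(b^2\wedge n/b)$. No block size therefore reaches $p=n^{2/3}$, and the counterexamples are Gaussian. Rademacher multipliers in the parametric wild bootstrap raise the limit to exactly $b^2\wedge n$. Finally, we exhibit a dense alternative with slopes of order $n^{-3/4}$ that no test valid over the class can detect, however large $p$ is.

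## 1 Introduction

Marginal screening asks whether any of $p$ covariates is correlated with a response. It uses the slopes $\hat\phi_i$ from $p$ bivariate regressions on a sample of size $n$ (McKeague and Qian, 2015). The largest slope suits sparse alternatives, while Zhang and Laber (2015) suggest summing the marginal statistics when the signal is weak and dense.

Hill (2026) calibrates both choices for time series with a block wild bootstrap. The proofs there concern the maximum, and let $\ln p$ grow as a power of $n$. The same theory is stated, without separate proof, to cover the ave-statistic
$$\hat A=\sum_{i=1}^p|\sqrt n\,\hat\phi_i|.$$
In Hill's simulations, however, the ave-test is strongly undersized when there are many mutually independent covariates.

We show that the extension fails, and find the exact range in which it holds. With independent covariates $\hat A$ has mean of order $p$ and standard deviation of order $\sqrt p$, so a relative scale error of order $p^{-1/2}$ spoils the test. With $N=n/b$ blocks of size $b$, the bootstrap makes two such errors. It omits serial covariance of order $1/b$, and it rescales all slopes by a common random factor $1+O_p(N^{-1/2})$. Our main task is to prove that nothing else goes wrong while $p=o(n)$.

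Consider strictly stationary, non-degenerate data with eight moments and physical dependence decaying as $m^{-\lambda}$, $\lambda>2$ (Assumption 1). Let $b,N\to\infty$, and let the multipliers have four moments. Each method below has asymptotically exact size throughout this class if and only if $p=o(p_n^*)$.

| Calibration | $p_n^*$ | Largest over $b$ |
|---|---|---|
| Gaussian approximation, known covariance | $n$ | $n$ |
| Either wild bootstrap, non-Rademacher multipliers | $b^2\wedge N$ | $n^{2/3}$ |
| Dependent wild bootstrap, Rademacher multipliers | $b^2\wedge N^2$ | $n$ |
| Parametric wild bootstrap, Rademacher multipliers | $b^2\wedge n$ | $n$ |

For sufficiency, $p$ may be replaced by an effective dimension $d\le p$. Necessity is shown with Gaussian data, except for Rademacher multipliers with $p_n^*\asymp n$, where we use the fact that only eight moments are bounded. That last example limits the power of every valid test.

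The closest earlier work is by Giessing and Fan (2020, 2023), who study $\ell_q$-norms of sums of independent vectors. For the $\ell_1$-norm and sub-Gaussian data, the first paper's Gaussian approximation requires the covariance rank to be $o(n^{1/3}/\ln p)$. The third moment condition of the second amounts to $d=o(n^{1/3})$ in our setting. We obtain the optimal range $d=o(n)$, and allow serial dependence. Giessing and Fan also warn that Gaussian multipliers may fail for small $q$.

For centered Euclidean balls and independent data, the threshold $p=o(n)$ is known (see Fang and Koike, 2024), and Wang and Xu (2022) show that sign flips calibrate quadratic statistics under general covariances. The advantages of Rademacher multipliers in low dimension are familiar (Davidson and Flachaire, 2008), as are the two error orders of a block variance estimator (Carlstein, 1986). Maxima behave differently from $\hat A$: they do admit exponential dimension under physical dependence (Chang, Chen and Wu, 2024; Jirak, Peer and Wu, 2026). We make no claim about the max-test.

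Section 2 defines the test. Section 3 treats the Gaussian approximation, Section 4 treats bootstrap size and power, and Section 5 concludes. Proofs are in the Appendix.

We write $|\cdot|_1$ and $|\cdot|_2$ for vector norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_r$ for the $\mathcal L_r$-norm. The standard normal distribution function is $\Phi$, the $N(0,v)$ density is $\varphi_v$, and $\mathcal I(\cdot)$ is the indicator. Positive constants $c,C$ do not depend on $n$ and may change between lines.

## 2 Test Statistic and Bootstrap Procedure

### 2.1 Test Statistic

The null hypothesis is $H_0:\operatorname{cov}(x_{i,t},y_t)=0$ for all $i\le p$. Let $\hat s_i^2=n^{-1}\sum_t(x_{i,t}-\bar x_i)^2$, and for $w\in\mathbb R^n$ define
$$A(w)=\sum_{i=1}^p\frac1{\hat s_i^2}\Big|\sum_{t=1}^n w_t(x_{i,t}-\bar x_i)(y_t-\bar y)\Big|.$$
Then $\hat A=A(w^0)$ with $w^0_t=n^{-1/2}$. This is the unweighted statistic that Hill favors.

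### 2.2 Bootstrap

Split the sample into $N$ consecutive blocks of size $b$. Draw iid multipliers $\xi_1,\dots,\xi_N$, and set $\eta_t=\xi_s$ on block $s$. By least squares algebra, each of Hill's two bootstrap statistics has the form $A(w)$:

- The parametric wild bootstrap [PWB] has $w_t=\eta_t/\sqrt n$.
- The dependent wild bootstrap [DWB] has $w_t=(\eta_t-\bar\eta)/\sqrt n$.

Independent draws $w^1,\dots,w^{\mathcal M}$ give the p-value $\hat P=\mathcal M^{-1}\sum_j\mathcal I(A(w^j)\ge\hat A)$. The test rejects when $\hat P<\alpha$, where $\alpha\in(0,1/2)$ is fixed throughout.

## 3 The Ave-Statistic Under Physical Dependence

### 3.1 Physical Dependence

Following Wu (2005), let $(x_t,y_t)=g_n(\epsilon_t,\epsilon_{t-1},\dots)$ for iid random elements $\epsilon_t$. The process may change with $n$. The statistics are location invariant, so we take all means to be zero. Let $x'_{i,t}(m)$ and $y'_t(m)$ result from replacing $\epsilon_{t-m}$ by an independent copy. Define
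$$s_i^2=\operatorname{var}(x_{i,t}),\qquad z_{i,t}=\frac{x_{i,t}y_t}{s_i^2},\qquad \Sigma=\sum_{m\in\mathbb Z}\operatorname{cov}(z_0,z_m),\qquad d=\frac{(\operatorname{tr}\Sigma)^2}{\|\Sigma\|_F^2}.$$
We call $d\in[1,p]$ the effective dimension.

**Assumption 1.** For some $C<\infty$ and $\lambda>2$, and all $n,i,m$:

*a.* **Dependence:** $\|x_{i,t}\|_8\vee\|y_t\|_8\le C$ and
$$\|x_{i,t}-x'_{i,t}(m)\|_8\vee\|y_t-y'_t(m)\|_8\le C(1+m)^{-\lambda}.$$

*b.* **Non-degeneracy:** $s_i^2\wedge\Sigma_{ii}\ge1/C$, and $p^{-1}\sum_i\hat s_i^{-4}=O_p(1)$.

**Remark 3.1.** The moment order and memory decay in (a) are those of Hill's Theorem 4.4. We need no higher moments, but unlike Hill we impose strict stationarity and a joint innovation sequence. The matrix $\Sigma$ may be singular. The last condition in (b) is automatic when $p=o(n^2)$, because $\mathbb P(\hat s_i^2<s_i^2/2)\le Cn^{-2}$.

### 3.2 Main Results

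Let $W(w)=\sum_tw_tz_t$ and $Z\sim N(0,\Sigma)$. We need a linearization, an anti-concentration bound, and an invariance principle.

**Lemma 3.1.** *Let Assumption 1 hold with $\sqrt n\max_i|\mathbb Ez_{i,t}|\le C$. If $w$ is independent of the data and $|w|_2=O_p(1)$, then $A(w)=|W(w)|_1+O_p(p/\sqrt n)$.*

**Lemma 3.2.** *Under Assumption 1, $\operatorname{var}|Z|_1\le C\|\Sigma\|_F^2$, and for all $\eta>0$,*
$$\sup_x\mathbb P\big(x<|Z|_1\le x+\eta\|\Sigma\|_F\big)\le C\eta^{1/6}.$$

Anti-concentration at the scale of the standard deviation also appears in Giessing and Fan (2023). We prove the form we need directly.

For a scale $\delta=\delta_n$ and independent copies $Z^j$ of $Z$, define
$$T_j=\frac{A(w^j)-|w^j|_2\,\mathbb E|Z|_1}{p\delta},\qquad Y_j=\frac{|Z^j|_1-\mathbb E|Z|_1}{p\delta}.$$
Note that $\mathbb E|Z|_1\asymp p$ and $\|\Sigma\|_F\asymp p/\sqrt d$.

**Lemma 3.3.** *Let Assumption 1 and $H_0$ hold. Let $\delta$ be bounded, with $\delta\ge d^{-1/2}$ and $\delta\sqrt n\to\infty$. Then $\mathbb Ee^{\mathrm i\tau T_0}-\mathbb Ee^{\mathrm i\tau Y_0}\to0$ for each $\tau\in\mathbb R$.*

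**Theorem 3.4.**

*a. Under Assumption 1 and $H_0$, if $d=o(n)$ then $\sup_x|\mathbb P(\hat A\le x)-\mathbb P(|Z|_1\le x)|\to0$.*

*b. Let all $x_{i,t}$ and $y_t$ be independent $N(0,1)$, and let $p\to\infty$. If $c_\alpha$ is the upper $\alpha$-quantile of $|Z|_1$, then*
$$\mathbb P(\hat A>c_\alpha)=\Phi\bigg(\frac{\Phi^{-1}(\alpha)}{\sqrt{1+p/\{(\pi-2)n\}}}\bigg)+o(1).$$

*Hence the approximation in (a) holds for every null sequence satisfying Assumption 1 if and only if $p=o(n)$.*

## 4 Bootstrap Theory

**Assumption 2.**

*a.* **Block Size:** $n=bN$ for integers $b,N\to\infty$.

*b.* **Multipliers:** the $\xi_s$ are independent of the data and have a fixed law with $\mathbb E\xi_s=0$, $\mathbb E\xi_s^2=1$ and $\mathbb E\xi_s^4<\infty$. The number of draws satisfies $\mathcal M\to\infty$.

Put $\kappa=\{\operatorname{var}(\xi_s^2)\}^{1/2}$. Then $\kappa=0$ exactly when the multipliers are Rademacher. Define
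$$p_n^*=\begin{cases}b^2\wedge N&\text{if }\kappa>0,\\ b^2\wedge N^2&\text{if }\kappa=0\text{, for the DWB},\\ b^2\wedge n&\text{if }\kappa=0\text{, for the PWB}.\end{cases}$$
We call the bootstrap *consistent* if
$$\sup_x\big|\mathbb P(A(w^1)\le x\mid\text{data})-\mathbb P(\hat A\le x)\big|\overset p\to0.$$

### 4.1 Bootstrap Validity

**Lemma 4.1.** *Let the conditions of Lemma 3.3 and Assumption 2 hold, with $\delta b\to\infty$. If $\kappa>0$, assume also $\delta\ge N^{-1/2}$. Then for each $\tau\in\mathbb R^3$,*
$$\mathbb E\Big[e^{\mathrm i\sum_{j=0}^2\tau_jT_j}\,\Big|\,w^1,w^2\Big]-\mathbb Ee^{\mathrm i\sum_{j=0}^2\tau_jY_j}\overset p\to0.$$

The next theorem is our main result.

**Theorem 4.2.** *Let Assumption 2 hold.*

*a. Under Assumption 1 and $H_0$, if $d=o(p_n^*)$ then the bootstrap is consistent and $\mathbb P(\hat P<\alpha)\to\alpha$.*

*b. If $p/p_n^*\not\to0$, then $\mathbb P(\hat P<\alpha)\not\to\alpha$ for some null sequence satisfying Assumption 1. When $p_n^*=o(n)$, the sequence can be taken from the Gaussian design of Section 4.2.*

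**Remark 4.1.** We have $p_n^*=o(n)$ whenever $\kappa>0$ or $b=o(\sqrt n)$. In these cases the limit is binding even under Gaussian tails and finite memory. In Hill's range $b=o(n^{1/3})$ it equals $b^2$ for every multiplier law, so smaller blocks admit fewer covariates. The rate $b\asymp n^{1/6}$ used in Hill's simulations gives $p=o(n^{1/3})$.

### 4.2 Size Beyond the Limit

In the *Gaussian design*, $x_1,\dots,x_p,y$ are independent Gaussian MA(1) processes with unit variance and first autocorrelation $\varrho\in[0,1/2)$. Put $\beta=\varrho^2/(1+2\varrho^2)$ and $c_0=(\pi/2-1)^{1/2}$.

**Theorem 4.3.** *In the Gaussian design, let Assumption 2 hold with $\kappa>0$, and let $p\to\infty$. If $\varrho=0$, or $p=O(N)$, or $b=o(n^{1/3})$, then*
$$\mathbb P(\hat P<\alpha)=\Phi\bigg(\frac{\beta\sqrt p}{c_0b}+\Phi^{-1}(\alpha)\sqrt{1+\frac{\kappa^2p}{4c_0^2N}}\bigg)+o(1).$$

**Remark 4.2.** If $\varrho=0$, size tends to zero when $p/N\to\infty$. If $\varrho>0$ and $b=o(n^{1/3})$, size tends to one when $p/b^2\to\infty$, and so for every $p\ge n^{2/3}$.

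Take $\varrho=0$, $\alpha=.05$, Gaussian multipliers and $N=10$, as in Hill's smallest sample. The formula gives $.012$ at $p=10$ and less than $.0001$ at $p=50$. These asymptotic values are only indicative, but they agree with the reported under-rejection.

**Remark 4.3.** The design satisfies Hill's Assumptions 1 and 2.b. It satisfies Assumption 2.c when that condition is read as requiring each covariance to approach its own limit. As printed, the condition compares all covariances with a single constant, which would exclude the independent covariates in Hill's own simulations. The counterexample in Theorem 3.4.b does not depend on this reading.

With longer blocks, the limit is binding for each individual process.

**Theorem 4.4.** *Let Assumptions 1 and 2 and $H_0$ hold, with $\kappa>0$ and $b/n^{1/3}\to\infty$. The bootstrap is consistent if and only if $d=o(N)$. If $d/N\to\infty$, then $\hat P\overset p\to1/2$.*

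### 4.3 Local Power

Let $y_t$ be iid Rademacher, and consider the dense alternative
$$H_1^L:\quad x_{i,t}=\gamma_ny_t+u_{i,t},\qquad h_n:=n\gamma_n^2\to0,$$
where the $u_{i,t}$ are iid $N(0,1)$ and independent of $y$. Given $p=p_n$, call a test *valid* if its rejection probability has upper limit at most $\alpha$ along every null sequence satisfying Assumption 1.

**Theorem 4.5.** *Let $p$ be arbitrary, and let Assumption 2 hold in (b) and (c).*

*a. If $h_n=O(n^{-1/2})$, every valid test has power at most $\alpha+o(1)$ against $H_1^L$.*

*b. Take the Rademacher PWB with $b\ge\sqrt n$, and replace $\hat A$ in the p-value by $\hat A-k_np/\sqrt n$, where $k_n\to\infty$. This test is valid. Its power tends to one if $h_n/(p^{-1/2}+k_nn^{-1/2})\to\infty$.*

*c. If $\kappa>0$, $p/N\to\infty$ and $h_n=o(N^{-1/2})$, the power of the ave-test tends to zero.*

**Remark 4.4.** The appeal of the ave-test is that it should detect $h_n\gg p^{-1/2}$. By (a), no valid test retains this property once $p/n\to\infty$. For $p\ge n$, the test in (b) attains the boundary $h_n\asymp n^{-1/2}$ up to an arbitrarily slowly diverging factor. The proof of (a) uses the rare-event device of Bahadur and Savage (1956).

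**Remark 4.5.** Serial dependence imposes a polynomial floor even for sub-Gaussian data, for the low-frequency reasons studied by Pötscher (2002). Put $v=n^{-\lambda}$. For large $n$, Brouwer's theorem gives $a\in[-2v,2v]^n$ with
$$a_k=v-\sum_{m=1}^{n-k}a_ma_{m+k},\qquad 1\le k\le n.$$
The null process $x_{i,t}=y_t(u_{i,t}+\sum_{m=1}^na_mu_{i,t-m})$ satisfies Assumption 1, and the moving average has autocovariance $v$ at lags $1,\dots,n$. The sample therefore has exactly the law of $x_{i,t}=\gamma_iy_t+\varsigma u_{i,t}$, with iid $\gamma_i\sim N(0,v)$ and $\varsigma^2=1+|a|_2^2-v$. For every $p$, a valid test has average power at most $\alpha+o(1)$ against these alternatives.

## 5 Conclusion

Over the class in Assumption 1, the block wild bootstrap ave-test can screen only polynomially many covariates. With Gaussian multipliers the best possible range is $p=o(n^{2/3})$. The Rademacher PWB with $b\ge\sqrt n$ extends this to $p=o(n)$, and a small shift of its critical value makes it valid in every dimension. We have not treated non-stationary data or estimated weights, nor determined how far Rademacher multipliers with long blocks can go under stronger moment conditions.

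## A Appendix: Technical Proofs

Let $\mathcal F_t=\sigma(\epsilon_s:s\le t)$ and $P_t=\mathbb E[\cdot|\mathcal F_t]-\mathbb E[\cdot|\mathcal F_{t-1}]$. By Hölder's inequality, $x_{i,t}$, $y_t$, $x_{i,t}^2$ and $z_{i,t}$ have $\mathcal L_4$ dependence coefficients at most $\theta_m:=C(1+m)^{-\lambda}$. Put $\Theta_m=\sum_{s\ge m}\theta_s$. The index $\ell$ always ranges over $1,2,4,\dots$. Since $\lambda>2$,
$$\sum_m\Theta_m<\infty,\qquad\sum_\ell\ell\,\Theta_{\lfloor\ell/2\rfloor}<\infty.\tag{A.1}$$

We use two standard facts. First, $\|P_sX\|_r$ is at most the $\mathcal L_r$ change in $X$ caused by resampling $\epsilon_s$ (Wu, 2005). Second, martingale differences satisfy Burkholder's inequality $\|\sum X_t\|_r^2\le C_r\sum\|X_t\|_r^2$ for $r\ge2$.

**Proof of Lemma 3.1.** Condition on $w$. Expanding in the projections $P_{t-m}$ shows that $\sum w_tx_{i,t}$, $\sum w_ty_t$ and $W_i(w)$ have $\mathcal L_4$-norm at most $C|w|_2$. Likewise $\|\bar x_i\|_8$, $\|\bar y\|_8$ and $\|\hat s_i^2-s_i^2\|_4$ are at most $Cn^{-1/2}$.

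The $i$th term of $A(w)$ differs from $|W_i(w)|$ by at most $\hat s_i^{-2}|E_i|$, where
$$E_i=(s_i^2-\hat s_i^2)W_i(w)-\bar y\sum_tw_tx_{i,t}-\bar x_i\sum_tw_ty_t+\bar x_i\bar y\sum_tw_t.$$
Thus $\|E_i\|_2\le C|w|_2n^{-1/2}$. Apply the Cauchy–Schwarz inequality over $i$ and Assumption 1.b. ∎

**Proof of Lemma 3.2.** Let $\rho_{ik}$ denote the correlations of $\Sigma$. The absolute value is even, so its Hermite expansion gives $\operatorname{cov}(|Z_i|,|Z_k|)\le C\rho_{ik}^2$. This proves the variance bound.

Write $f=\|\Sigma\|_F$ and $F(x)=\mathbb P(|Z|_1\le x)$. Fix $x>0$ and put $q=F(x)$. Take independent
$$U\sim N\big(0,\Sigma-\Sigma^2/(2f)\big),\qquad V\sim N\big(0,\Sigma^2/(2f)\big).$$
Both $U+V$ and $U-V$ have the law of $Z$. Their cross-covariance $\Sigma-\Sigma^2/f$ lies between $0$ and $\Sigma$, so they can be realized as conditionally iid given a common Gaussian component. By Jensen's inequality, the event $E=\{|U+V|_1\vee|U-V|_1\le x\}$ has probability at least $q^2$. On $E$,
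$$x-|U|_1\ge\tfrac12\big(|U+V|_1+|U-V|_1\big)-|U|_1=\sum_i(|V_i|-|U_i|)_+.$$

Given $V$, the event $E$ is symmetric and convex in $U$. Under a centered Gaussian law, such a set is non-negatively correlated with every symmetric slab (Khatri, 1967; Šidák, 1967). Writing $(|V_i|-|U_i|)_+=\int_0^{|V_i|}\mathcal I(|U_i|\le s)\,ds$, we obtain
$$\mathbb E\big[(x-|U|_1)_+\mid V\big]\ge c\,\mathbb P(E\mid V)\sum_i(V_i^2\wedge|V_i|).$$
The variances $v_i$ of the $V_i$ are bounded and sum to $f/2$. By Markov's inequality, $\sum_iv_i\mathcal I(|V_i|\le q^2\sqrt{v_i}/4)\le f/4$ outside an event of probability at most $q^2/2$. Off that event, $\sum_i(V_i^2\wedge|V_i|)\ge cq^4f$. Hence $\mathbb E(x-|U|_1)_+\ge cq^6f$.

Let $\lambda_j$ be the eigenvalues of $\Sigma$. The likelihood ratio of $U$ relative to $Z$ has second moment $\prod_j\{1-\lambda_j^2/(4f^2)\}^{-1/2}\le2$. Therefore $\|(x-|Z|_1)_+\|_2\ge cq^6f$.

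Gaussian measures are log-concave (Prékopa, 1973), so $\ln F$ is concave. Wherever its derivative $h$ exists at $x$, we have $F(x-s)\le e^{-hs}$ for $s\ge0$, and hence $\|(x-|Z|_1)_+\|_2\le\sqrt2/h$. The two bounds give $(F^6)'=6hF^6\le C/f$ almost everywhere. The claim follows from $(a-a')^6\le a^6-a'^6$ for $a\ge a'\ge0$. ∎

**Proof of Lemmas 3.3 and 4.1.** We cut the sample into $K$ segments and replace them one at a time by Gaussian segments. Each replacement will cost $O(K^{-5/4})+o(1)$.

We prove Lemma 4.1. For Lemma 3.3, delete $w^1,w^2$ and take $\omega_0=n^{-1/2}$ below. By Lemma 3.1 we may replace $A(w^j)$ by $|W(w^j)|_1$.

**Step 1 (weights).** Put
$$\omega_0=n^{-1/2}+b^{-1}+\mathcal I(\kappa>0)\big(N^{-1}+N^{-1/4}b^{-1/2}\big),\qquad\omega=(\delta\omega_0)^{1/2}.$$
The hypotheses give $\omega_0=o(\omega)$ and $\omega=o(\delta)$. Fix $K\ge2$ and take consecutive segments of length $n/K+O(1)$. Constants $C$ do not depend on $K$, while $C_K$ may. All bounds hold for large $n$, given $K$.

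Let $\mathbf w_t=(w_t^0,w_t^1,w_t^2)^\top$. The fourth moment condition and the law of large numbers give, with probability tending to one,
$$\max_t|\mathbf w_t|_2\le\omega,\qquad\sup_{0\le u\le1}\Big\|\sum_{t\le un}\mathbf w_t\mathbf w_t^\top-uI_3\Big\|_F=o(1).\tag{A.2}$$

When working on a segment $I=(t_0,t_1]$, set the weights outside $I$ to zero, and define
$$\nu_t^j=\omega+\sum_{s>t}(w_s^j)^2,\qquad r_t=\sum_{m\ge0}\theta_m\big(|\mathbf w_t|_2+|\mathbf w_{t+m}|_2\big)|\mathbf w_{t+m}-\mathbf w_t|_2.$$
We claim that, with probability tending to one,
$$\sum_{t\in I}r_t(\nu_t^j)^{-3/4}\le\omega,\qquad\text{and hence}\qquad\sum_{t\in I}r_t\le C\omega.\tag{A.3}$$

First, with probability tending to one, $\nu_t^j\ge c\{\omega+(t_1-t)/n\}$ for all $t\in I$. This is clear if $j=0$, if $\kappa=0$, or if $t_1-t\le\omega n$. Otherwise $(t,t_1]$ contains at least $\omega N-2\to\infty$ complete blocks, and we apply the strong law backward from $t_1$.

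Next, $\mathbb Er_t\le Cn^{-1}\Theta_{m(t)}$, where $m(t)$ is the first lag at which $t+m$ leaves $I$ or the block of $t$. By (A.1), the sum of $\mathbb Er_t$ over one block is at most $C/n$. Therefore
$$\mathbb E\sum_{t\in I}r_t\Big(\omega+\frac{t_1-t}n\Big)^{-3/4}\le\frac Cn\Big(\omega^{-3/4}+\sum_{k=1}^N(k/N)^{-3/4}\Big)\le C(\omega^{5/4}+b^{-1})=o(\omega).$$
This proves (A.3). For $w^0$ alone, only the term $\omega^{5/4}$ arises. From now on the weights are deterministic and satisfy (A.2) and (A.3).

**Step 2 (martingales).** Fix a segment, and drop the superscript $j$ when possible. For $t\in I$ define
$$D_t=\sum_{m\ge0}w_{t+m}P_tz_{t+m},\qquad M_t=\sum_{t_0<s\le t}D_s,\qquad c_{t,m}=\sum_{s\ge0}|w_{t+s}|\theta_{s+m},$$
and set $M_t=0$ for $t\le t_0$. Then $\|D_{i,t}\|_4\le c_{t,0}\le C\omega$. Resampling $\epsilon_{t-m}$ changes $D_{i,t}$ by at most $2c_{t,m}$ in $\mathcal L_4$.

We have $\Sigma=\sum_{m,s\ge0}\mathbb E[P_tz_{t+m}(P_tz_{t+s})^\top]$. Expanding $w^j_{t+m}w^{j'}_{t+s}$ about $w_t^jw_t^{j'}$ therefore gives, entry by entry,
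$$\mathbb E\big[D_t^j(D_t^{j'})^\top\big]=w_t^jw_t^{j'}\Sigma+O(r_t).\tag{A.4}$$

For $v\ge0$ and $\mu\ge0$ let $L_\mu(v)=\int_0^2(x\vee v)^{-\mu}dx$. Then
$$\sum_{t\in I}w_t^2(\nu_t\vee v)^{-\mu}\le CL_\mu(v),\qquad\sum_{t\in I}c_{t,m}^2(\nu_t\vee v)^{-\mu}\le C\Theta_m^2L_\mu(v).\tag{A.5}$$
The first bound holds because $w_t^2=\nu_{t-1}-\nu_t\le\nu_t$. The second follows from it, using $c_{t,m}^2\le\Theta_m\sum_s\theta_{s+m}w_{t+s}^2$ and $\nu_t\ge\nu_{t+s}$.

In each segment sum $\sum_{t\in I}w_tz_t$, replace the innovations up to time $t_0$ by a fresh independent stream. Then subtract the conditional mean given that stream. Each operation changes every coordinate by at most $\omega\sum_m\Theta_m$ in $\mathcal L_4$. Since $\omega=o(\delta)$, we may thus assume that the segments are independent and contribute $(M^j_{t_1})_{j\le2}$.

A *Gaussian segment* is defined in the same way from iid $z_t^j\sim N(0,\Sigma)$, independent also across $j$. For each $j$ it satisfies all the bounds above.

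**Step 3 (a discrete Itô formula).** This step uses Gaussian smoothing along a martingale, as in Bolthausen (1982). Here $M$ and $D$ denote one or two coordinates only.

Fix $T\in[t_0,t_1]$, and let $S$ be independent of the segment's innovations. For $F$ with bounded derivatives of orders one to three, put $u_t(x)=\mathbb EF(x+\Gamma_t)$, where $\Gamma_t\sim N(0,\operatorname{cov}(M_T-M_t))$. Suppose that for $t\le T$,
$$\sup_x\|\nabla^2u_t(S+x)\|_2\le C(\nu_t\vee v)^{-\mu/2},\qquad\sup_x\|\nabla^3u_t(S+x)\|_1\le B_t:=C(\nu_t\vee v)^{-\mu'}.$$
We claim that
$$\Big\|F(S+M_T)-u_{t_0}(S)-\sum_{t_0<t\le T}\nabla u_{t-1}(S+M_{t-1})^\top D_t\Big\|_1\le C\omega\big\{L_\mu(v)^{1/2}+L_{\mu'}(v)\big\}.\tag{A.6}$$

Put $Q_t=D_tD_t^\top-\mathbb ED_tD_t^\top$. The function $u_{t-1}$ is the convolution of $u_t$ with $N(0,\mathbb ED_tD_t^\top)$. By Taylor's theorem, the $t$th increment of the expression in (A.6) is $\frac12\operatorname{tr}\{\nabla^2u_t(S+M_{t-1})Q_t\}$ plus a remainder. Integrating over $S$ first, the remainder has $\mathcal L_1$-norm at most $CB_tc_{t,0}^3$. By (A.5) these remainders total at most $C\omega L_{\mu'}(v)$.

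Now write $Q_t=\sum_{m\ge0}P_{t-m}Q_t$, where $\|P_{t-m}Q_t\|_2\le Cc_{t,0}c_{t,m}$. The group of lags $\lfloor\ell/2\rfloor\le m<\ell$ has $\mathcal L_2$-norm at most $C\sqrt\ell\,c_{t,0}c_{t,\lfloor\ell/2\rfloor}$. In the Hessian multiplying this group, replace $M_{t-1}$ by $M_{t-\ell}$. Since $\|M_{t-1}-M_{t-\ell}\|_2\le C\omega\sqrt\ell$, the total $\mathcal L_1$ cost is at most
$$C\omega\sum_\ell\ell\sum_tB_tc_{t,0}c_{t,\lfloor\ell/2\rfloor}\le C\omega L_{\mu'}(v),$$
by the Cauchy–Schwarz inequality, (A.5) and (A.1).

For each fixed $m<\ell$, the remaining terms $\operatorname{tr}\{\nabla^2u_t(S+M_{t-\ell})P_{t-m}Q_t\}$ are martingale differences in $t$. Their sum has $\mathcal L_2$-norm at most $C\omega\Theta_mL_\mu(v)^{1/2}$. Summing over $m$ proves (A.6).

We record one consequence. Take one coordinate, or two with $|\rho_{ik}|\le1/2$. Let $v\ge\nu_T$, and suppose $|\nabla^sF|\le Cv^{-s/2}$ for $0\le s\le3$. By (A.3) and (A.4), the smallest eigenvalue of $\operatorname{cov}(M_T-M_t)$ is at least $c\nu_t-Cv$. Placing the derivatives either on $F$ or on the Gaussian density gives $|\nabla^su_t|\le C(\nu_t\vee v)^{-s/2}$. Take expectations in (A.6) with $S=0$, $\mu=2$ and $\mu'=3/2$:
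$$|\mathbb EF(M_T)-\mathbb EF(\Gamma_{t_0})|\le C\omega v^{-1/2}.\tag{A.7}$$

**Step 4 (expansion over one segment).** Return to $p$ coordinates. Let $S$ be the sum of the other $K-1$ segments, each either original or Gaussian. Apply (A.7) to translates of $\sqrt v\,\varphi_v$, one segment at a time. Since $\operatorname{var}(S_i)\ge c$,
$$\sup_x\mathbb E\varphi_v(S_i+x)\le C+CK\omega/v\le C_K\qquad\text{for }v\ge\omega.\tag{A.8}$$

Let $g(x,v)=\mathbb E|x+\sqrt v\,G|$ with $G\sim N(0,1)$, and set
$$v_{i,t}=\Sigma_{ii}\sum_{s\in I}w_s^2+C_0\omega-\operatorname{var}(M_{i,t}),\qquad a_{i,t}=g_x(S_i+M_{i,t},v_{i,t}).$$
For a large fixed $C_0$, (A.3) and (A.4) give $v_{i,t}\ge\omega$ and $v_{i,t}\asymp\nu_t$. Also
$$0\le g(x,v)-|x|\le2v\varphi_v(x),\qquad g_{xx}=2\varphi_v,\qquad|g_{xxx}|\le Cv^{-1/2}\varphi_{2v}.$$
By (A.8), formula (A.6) applies to $F=g(\cdot,v_{i,t_1})$ with $T=t_1$, $v=0$, $\mu=\mu'=1/2$ and constants $C_K$.

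Write $\langle X,Y\rangle=p^{-1}X^\top Y$, $a=a_{t_0}$ and $e_t=a_t-a$. Averaging over $i$ gives
$$\big\|p^{-1}|S+M_{t_1}|_1-\Psi(S)-\langle a,M_{t_1}\rangle-R\big\|_1\le C_K\omega,\tag{A.9}$$
where
$$\Psi(S)=p^{-1}\sum_ig(S_i,v_{i,t_0}),\qquad R=\sum_{t\in I}\langle e_{t-1},D_t\rangle.$$
Neither $\Psi(S)$ nor $a$ depends on whether the present segment is original or Gaussian.

For a random vector $X$ define $[X]=(p^{-1}\|\mathbb EXX^\top\|_F)^{1/2}$. We show that
$$[a]^2\le C\delta,\qquad[e_t]^2\le CK^{-1/2}\delta+C_K\omega\nu_t^{-1/2}.\tag{A.10}$$

Let $i=k$ or $|\rho_{ik}|\le1/2$. In $\mathbb Ee_{i,t}e_{k,t}$, replace $M_t$ and each summand of $S$ by a Gaussian vector with the same covariance. By (A.7) with $v=\nu_t$, this costs at most $C_K\omega\nu_t^{-1/2}$.

Now $g_x(x,v)=\mathbb E\operatorname{sign}(x+\sqrt vG)$. The arcsine formula for Gaussian signs therefore evaluates the new expectation as
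$$\tfrac2\pi\big\{\arcsin(\rho^S+\rho^M)-\arcsin\rho^S\big\},\qquad\rho^S=\frac{\operatorname{cov}(S_i,S_k)}{\varsigma_i\varsigma_k},\quad\rho^M=\frac{\operatorname{cov}(M_{i,t},M_{k,t})}{\varsigma_i\varsigma_k},$$
where $\varsigma_i^2=\operatorname{var}(S_i)+v_{i,t_0}$. Up to errors $C_K\omega$, both $\rho^S$ and $\rho^S+\rho^M$ lie between $0$ and $\rho_{ik}$, and $|\rho^M|\le2|\rho_{ik}|/K$.

If $|\rho_{ik}|\le1/2$, the arcsine difference is thus at most $C|\rho_{ik}|/K+C_K\omega$ in absolute value. If $i=k$ it is at most $CK^{-1/2}$, because arcsine is Hölder continuous of order $1/2$. Pairs with $|\rho_{ik}|>1/2$ reduce to the diagonal case by the Cauchy–Schwarz inequality. So for all pairs,
$$|\mathbb Ee_{i,t}e_{k,t}|\le CK^{-1/2}|\rho_{ik}|+C_K\omega\nu_t^{-1/2}.$$
The same argument gives $|\mathbb Ea_ia_k|\le C|\rho_{ik}|+C_K\omega$. Since $p^{-2}\sum\rho_{ik}^2\le C\delta^2$, (A.10) follows.

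**Step 5 (the remainder).** Clearly $R$ has mean zero given the other segments. We prove
$$\mathbb ER^2\le CK^{-3/2}\delta^2+o(\delta^2).\tag{A.11}$$

We use three properties of $[\cdot]$. It satisfies $[X]\le\max_i\|X_i\|_2$. Conditional expectation does not increase it. For independent $X$ and $Y$,
$$\mathbb E\langle X,Y\rangle^2=p^{-2}\operatorname{tr}(\mathbb EXX^\top\,\mathbb EYY^\top)\le[X]^2[Y]^2.$$

Fix $t$ and write $e=e_{t-1}$ and $D=D_t$. These two vectors are dependent, so we separate them scale by scale. Put
$$e^\ell=\mathbb E[e\mid S,\mathcal F_{t-\ell}],\qquad D^\ell=\mathbb E[D\mid\epsilon_{t-\ell+1},\dots,\epsilon_t],\qquad\Delta^\ell=D^\ell-D^{\ell/2},$$
with $D^{1/2}=0$. Burkholder's inequality gives $\|\Delta_i^\ell\|_4\le C\sqrt\ell\,c_{t,\lfloor\ell/2\rfloor}$. By (A.8), $\sup_x\|\varphi_v(S_i+x)\|_4\le C_Kv^{-3/8}$. Comparing $e$ with its value when $M_{t-1}$ is replaced by $M_{t-\ell}$ then gives
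$$\|e_i-e_i^\ell\|_4\le C_K\nu_t^{-3/8}\omega\sqrt\ell.$$

Let $L$ be the power of two in $[1/\omega,2/\omega)$. Summation by parts yields
$$\langle e,D\rangle=\sum_\ell\langle e-e^\ell,\Delta^\ell\rangle+\sum_{\ell>L}\langle e^\ell,\Delta^\ell\rangle+\sum_{\ell<L}\langle e^\ell-e^{2\ell},D^\ell\rangle+\langle e^L,D^L\rangle.$$
Apply Hölder's inequality to the first sum. In all other terms the two arguments are independent. With $\bar c_t=\sum_\ell\ell\,c_{t,\lfloor\ell/2\rfloor}$, the four parts have $\mathcal L_2$-norms at most
$$C_K\nu_t^{-3/8}\omega\bar c_t,\qquad C[e]\sqrt\omega\,\bar c_t,\qquad C_K\nu_t^{-3/8}\sqrt\omega\,[D],\qquad[e][D].$$

By (A.4), $[D]^2\le C(\delta w_t^2+r_t)$. The summands of $R$ are orthogonal, so (A.10) gives
$$\mathbb ER^2\le C\sum_{t\in I}\big(K^{-1/2}\delta+C_K\omega\nu_t^{-3/4}\big)\big(\delta w_t^2+r_t+\omega\bar c_t^2\big).$$
Here $\sum_{t\in I}w_t^2\le2/K$. By (A.5), (A.1) and Minkowski's inequality, $\sum_t(w_t^2+\bar c_t^2)\nu_t^{-3/4}\le C$. Together with (A.3), this bounds the sum by $CK^{-3/2}\delta^2+C_K\omega\delta$, which proves (A.11).

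**Step 6 (the linear term).** Restore $j$, let $\mathbf S=(S^0,S^1,S^2)$, and define
$$X_t=\delta^{-1}\sum_j\tau_j\langle a^j,D_t^j\rangle,\qquad\Lambda=\sum_{t\in I}X_t,\qquad V=(p\delta)^{-2}\sum_j\tau_j^2(a^j)^\top\Sigma a^j.$$
By (A.10), $\mathbb EV\le C$. Stack the $\tau_ja^j$ into $\mathbf a$ and the $D_t^j$ into $\mathbf D_t$. For an interval $J\subset I$ put
$$\Xi=\sum_{t\in J}\mathbf D_t\mathbf D_t^\top-\frac{|J|}n\,I_3\otimes\Sigma.$$

Expanding in projections as in Step 3, each entry of $\Xi-\mathbb E\Xi$ has $\mathcal L_2$-norm at most $C\omega\sum_m\Theta_m$. With (A.2)–(A.4), this gives $\mathbb E\|\Xi\|_F=o(p\delta)$. The same holds for a Gaussian segment, whose cross terms have mean zero.

The matrix $\Xi$ is independent of $\mathbf a$, and $\|\mathbb E\mathbf a\mathbf a^\top\|_F\le Cp\delta$ by (A.10). With $|\Xi|=(\Xi^2)^{1/2}$,
$$\mathbb E|\mathbf a^\top\Xi\mathbf a|\le\mathbb E\operatorname{tr}\big(|\Xi|\,\mathbb E\mathbf a\mathbf a^\top\big)=o(p^2\delta^2).$$
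Hence $\sum_{t\in J}X_t^2-V|J|/n\to0$ in $\mathcal L_1$. In particular $\mathbb E\Lambda^2\le C/K$. Splitting $I$ into $H$ nearly equal intervals shows that $\limsup_n\mathbb E\max_tX_t^2\le C/H$ for each $H$. So $\mathbb E\max_tX_t^2\to0$.

A martingale difference array with $\mathbb E\max_tX_t^2\to0$ and $\sum X_t^2\overset p\to s^2$, a constant, has limit law $N(0,s^2)$ (McLeish, 1974). By a subsequence argument, this is uniform over bounded $s^2$. Applying it conditionally on $\mathbf S$, and using the tightness of $V$, we get
$$\mathbb E\big|\mathbb E[e^{\mathrm i\Lambda}\mid\mathbf S]-e^{-V/(2K)}\big|\to0.\tag{A.12}$$

**Step 7 (replacement).** By (A.9), the hybrid version of $\sum_j\tau_jT_j$ equals $\tilde\Psi(\mathbf S)+\Lambda+\tilde R$, up to an error that vanishes in $\mathcal L_1$. Here $\mathbb E[\tilde R\mid\mathbf S]=0$, and $\mathbb E\tilde R^2\le CK^{-3/2}+o(1)$ by (A.11). Since
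$$\big|e^{\mathrm i(\Lambda+\tilde R)}-e^{\mathrm i\Lambda}-\mathrm i\tilde R\big|\le|\Lambda\tilde R|+\tilde R^2/2,$$
(A.12) shows that the hybrid characteristic function is
$$\mathbb Ee^{\mathrm i\tilde\Psi(\mathbf S)-V/(2K)}+O(K^{-5/4})+o(1).$$
The leading term is the same for an original and a Gaussian segment. Replacing all $K$ segments therefore costs $O(K^{-1/4})+o(1)$.

After the last replacement, $(T_j)$ has the law of $(|w^j|_2Y_j)$. Since $|w^j|_2\to1$ and $\operatorname{var}Y_j\le C$, letting $n\to\infty$ and then $K\to\infty$ completes the proof. ∎

**Proof of Theorem 3.4.** For (a), take $\delta=d^{-1/2}$. By Lemma 3.2, $Y_0$ is tight and all its subsequential limit laws are continuous. By Lemma 3.3, $T_0$ has the same limits along the same subsequences. Pólya's theorem gives the claim.

For (b), rotation invariance shows that the variables $\sqrt n\hat\phi_i/\hat s_y$ are iid and independent of $y$, where $\hat s_y^2=n^{-1}\sum_t(y_t-\bar y)^2$. Their law is that of $nG_1/|G|_2^2$ with $G\sim N(0,I_{n-1})$. The absolute value of this variable has mean $\sqrt{2/\pi}\,n/(n-2)$, variance tending to $1-2/\pi$, and bounded third moment. Also $\sqrt{2n}(\hat s_y-1)\Rightarrow N(0,1)$.

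Thus $\hat A/(p\sqrt{2/\pi})-1$ is asymptotically centered normal with variance $c_0^2/p+1/(2n)$. The corresponding variance for $|Z|_1$ is $c_0^2/p$, and $2c_0^2=\pi-2$. ∎

The remaining proofs use an argument of Hoeffding (1952). Suppose that, after a common deterministic centering and scaling,
$$\big(\hat A,A(w^1),A(w^2)\big)\Rightarrow(U,V_1,V_2),\qquad V_1,V_2\text{ iid with distribution function }H.\tag{A.13}$$
Computing two moments shows that the conditional bootstrap distribution function converges in probability to $H$ at its continuity points. If $U$ almost surely avoids the atoms of $H$, then $\hat P\Rightarrow1-H(U)$. We pass freely to subsequences along which the relevant limits exist.

**Proof of Theorem 4.2.a.** Take $\delta=d^{-1/2}$. Since $d=o(p_n^*)$ and $p_n^*\le b^2\wedge n$, Lemma 4.1 applies. In the three cases defining $p_n^*$, the quantity $|w^j|_2-1$ is respectively $O_p(N^{-1/2})$, $O_p(N^{-1})$ and zero. It is therefore $o_p(\delta)$. Thus (A.13) holds with $U\sim H$, and $H$ is continuous by Lemma 3.2. Consistency follows, and $1-H(U)$ is uniform. ∎

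**Proof of Theorem 4.3.** We first derive an expansion valid for all $\kappa\ge0$. Assumption 1 holds, because $n\hat s_i^2$ stochastically dominates $(1-2\varrho)\chi^2_{n-1}$.

Given $y$ and the weights, the triples $(W_i(w^j))_{j\le2}$ are Gaussian and iid over $i$. Their correlations tend to zero in probability. Their variances are
$$\sum_tw_t^2y_t^2+2\varrho\sum_tw_tw_{t+1}y_ty_{t+1}=(1+2\varrho^2)|w|_2^2-\varrho^2\sum_t(w_{t+1}-w_t)^2+O_p(n^{-1/2}),$$
since $\sum w_t^4=O_p(1/n)$. With zero weights outside the sample, the last sum is $2/n$ for $w^0$ and $(2+o_p(1))/b$ for a bootstrap draw.

Put $m_n=p\sqrt{2(1+2\varrho^2)/\pi}$. Lemma 3.1 and the conditional central limit theorem give, for $j=1,2$,
$$\begin{aligned}\hat A/m_n-1&=c_0\zeta_0/\sqrt p+O_p(n^{-1/2}),\\ A(w^j)/m_n-1&=c_0\zeta_j/\sqrt p+(|w^j|_2-1)-\beta(1+o_p(1))/b+O_p(n^{-1/2}).\end{aligned}\tag{A.14}$$
The $\zeta_j$ are asymptotically iid $N(0,1)$, conditionally on the weights.

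Now let $\kappa>0$, so that $\sqrt N(|w^j|_2-1)\Rightarrow N(0,\kappa^2/4)$. Scale by the sum $p^{-1/2}+N^{-1/2}+\beta/b$, and let $l_1,l_2,l_3$ be the limiting shares of its three terms. Since $n^{-1/2}=o(N^{-1/2})$, (A.13) holds with
$$U\sim N(0,c_0^2l_1^2),\qquad V_1\sim N(-l_3,\;c_0^2l_1^2+\kappa^2l_2^2/4).$$
If $l_1>0$, this gives the formula. If $l_1=0$, the hypotheses force $l_3=0$ or $l_2=0$. Both sides of the formula then tend to zero or to one, respectively. ∎

**Proof of Theorem 4.4.** Here $N=o(b^2)$, so sufficiency is Theorem 4.2.a. Suppose $d\ge cN$ along a subsequence, and apply Lemma 4.1 with $\delta=d^{-1/2}\vee N^{-1/2}\asymp N^{-1/2}$. We have
$$\frac{A(w^j)-\mathbb E|Z|_1}{p\delta}=T_j+\frac{\mathbb E|Z|_1}{p\delta\sqrt N}\cdot\sqrt N(|w^j|_2-1).$$
The lemma is conditional on the weights, so the two terms are asymptotically independent. Thus (A.13) holds, with $H$ equal to the law of $U$ convolved with a non-degenerate centered normal law. Since $U$ has finite variance, the two laws differ and the bootstrap is inconsistent. If $d/N\to\infty$, then $U=0$ by Lemma 3.2, and $\hat P\overset p\to1/2$. ∎

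**Proof of Theorem 4.5.**

**Claim (a).** Fix $\iota\in(0,1)$. Let $e_t$ be Rademacher and $B_t$ be Bernoulli$(\iota/n)$, with all variables independent. Define
$$y_t=e_t(1+n^{1/8}B_t),\qquad x_{i,t}=u_{i,t}+e_t(\gamma_n-J_nB_t),\qquad J_n=\frac{\gamma_n(n+\iota n^{1/8})}{\iota(1+n^{1/8})}.$$
The choice of $J_n$ makes $\mathbb Ex_{i,t}y_t=0$. Since $\gamma_n=O(n^{-3/4})$, we have $J_n=O(n^{1/8})$, so the eighth moments are bounded. The data are iid over $t$, and $\Sigma_{ii}\ge s_i^{-4}$. Given the $e_t$ and $B_t$, the variable $n\hat s_i^2$ is noncentral $\chi^2_{n-1}$. Hence Assumption 1 holds.

With probability at least $1-\iota$, all $B_t$ in the sample vanish. Conditionally on this event, the sample has exactly the law under $H_1^L$. A valid test therefore has power at most $\alpha/(1-\iota)+o(1)$. Let $\iota\downarrow0$.

**Claims (b) and (c).** Under $H_1^L$ and given $w$, the variables $(1+\gamma_n^2)W_i(w)$ are iid $N(\gamma_n\sum_tw_t,|w|_2^2)$. Their squared mean is $h_n$ for $w^0$, and at most $h_n\bar\eta^2$ for a bootstrap draw. Lemma 3.1, Chebyshev's inequality and a Taylor expansion of $g$ give
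$$\begin{aligned}\hat A/(p\sqrt{2/\pi})&=1+h_n/2+o(h_n)+O_p(p^{-1/2}+n^{-1/2}),\\ A(w^j)/(p\sqrt{2/\pi})&=|w^j|_2+o_p(h_n)+O_p(p^{-1/2}+n^{-1/2}).\end{aligned}\tag{A.15}$$
The $O_p$ bounds are uniform over $h_n\le1$.

In (c), scaling by $N^{-1/2}$ gives (A.13) with $U=0$ and $V_1\sim N(0,\kappa^2/4)$. So $\hat P\overset p\to1/2$ and the power tends to zero. In (b), $|w^j|_2=1$, so (A.15) shows that the modified p-value has mean tending to zero. This proves the power claim.

It remains to check validity in (b), where $p_n^*=n$. Along subsequences with $d=o(n)$, use Theorem 4.2.a, since the shift only raises the p-value. Along subsequences with $d\ge cn$, apply Lemma 4.1 with $\delta=\{(k_n\wedge n)/n\}^{1/2}$. Then $Y_j\overset p\to0$, so $\hat A-A(w^1)=o_p(k_np/\sqrt n)$. The modified p-value therefore tends to one in probability. ∎

**Proof of Theorem 4.2.b.** Pass to a subsequence with $p\ge cp_n^*$, so that $p\to\infty$. Along a further subsequence, one of three cases holds.

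*Case 1: $\kappa>0$.* We may assume that either $p\ge cN$, or $p=o(N)$ and $p\ge cb^2$. In the first situation, Theorem 4.3 with $\varrho=0$ keeps the size below $\alpha$ by a fixed margin. In the second, Theorem 4.3 with $\varrho>0$ keeps it above $\alpha$ by a fixed margin.

*Case 2: $\kappa=0$ and $p_n^*=o(n)$.* Use (A.14) with $\varrho>0$ and scale $(p_n^*)^{-1/2}$. For the PWB, $|w^j|_2=1$ and $p_n^*=b^2$. For the DWB, $N(|w^j|_2-1)\Rightarrow-\chi_1^2/2$. Hence (A.13) holds with $U$ centered normal, possibly degenerate, and with $V_1$ distributed as $U$ minus an independent, almost surely positive variable. The limiting size exceeds $\alpha$.

*Case 3: $\kappa=0$ and $p_n^*\ge cn$.* Now $p\ge cn$ and $|w^j|_2\le1$. Take $h_n=C_1n^{-1/2}$ in $H_1^L$. For large $C_1$, (A.15) gives $\limsup\mathbb E\hat P\le\alpha/4$. By Markov's inequality, the power has lower limit at least $3/4$. Under the null sequence constructed for Theorem 4.5.a with $\iota=1/4$, the rejection probability then has lower limit at least $9/16>\alpha$. ∎
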